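# Preconditioner switching and strong convergence for the split feasibility problem: prescribed compact families versus tailored pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far preconditioning can improve the CQ algorithm in real Hilbert spaces. Given a bounded operator $A$ of infinite rank and a norm-compact family $\chi$ of preconditioners, we construct a split feasibility problem $x\in C$, $Ax\in Q$ with a unique solution and the following property. For the usual stepsizes and a fixed metric on the image space, the iterates stay bounded away from the solution from every other starting point in $C$, however the preconditioners are selected from $\chi$. The same problem defeats every fixed bounded coercive preconditioner, inside or outside $\chi$. In these cases the residuals satisfy $\sum r_n/\sqrt n=\infty$. It is essential that $\chi$ be prescribed first. Every solvable problem in a separable space admits one preconditioner, arbitrarily close to the identity, such that suitable switching between it and the identity gives strong convergence from each starting point.

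**MSC:** 47J25; 47H09; 65F08; 90C25

**Keywords:** split feasibility problem; preconditioning; variable metric; strong convergence; lower bound

## 1 Introduction

Preconditioning is a standard remedy for slow projection methods. Following Strand [1], Piana and Bertero [2] applied it to the projected Landweber iteration,

$$x_{n+1}=P_C\big[x_n-\gamma DA^*(Ax_n-b)\big],\quad n\ge0 .$$

For variational inequalities, Bertsekas and Gafni [3] allowed the metric of the projection to change during the computation.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) [4] asks for a point of

$$\Gamma=\{x\in C\mid Ax\in Q\}. \tag{1.1}$$

Wang, Zhou and Zhou [5] brought both ideas to Byrne's CQ algorithm [6]. For the general problem (GSFP) of finding $u$ with $g(u)\in\Gamma$, where $g$ is continuous, they iterate on $x_n=g(u_n)$ by

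$$x_{n+1}=P_C\big[x_n-\gamma_nD_nA^*(I-P_Q)Ax_n\big],\quad n\ge0, \tag{1.2}$$

with projections in norms adapted to the preconditioners. The operator $D_n$ is either fixed or selected from a family $\chi$. Their convergence proofs pass to a norm-convergent subsequence, which is available in finite dimensions. In Hilbert space, weak convergence is known for a fixed metric [7, 8] and under summable changes of metric [9]. We ask whether a good choice of the $D_n$ can give strong convergence, or a better order of decay of the residual.

Without preconditioning, strong convergence can fail, by Hundal's example of a cone and a hyperplane [10]. This example was simplified and extended in [11, 12]. Recently, Bauschke and Tung [13] gave a family of such examples, and Bùi, Luo and Wang [14] treated the Douglas–Rachford algorithm. These works follow particular orbits in one inner product. They do not answer our question: when the second set is a hyperplane, every starting point in $C$ admits a fixed preconditioner that restores strong convergence (Remark 3.1). Kopecká and Paszkiewicz [15] obtained failure from every nonzero point for products of projections onto subspaces, with a fixed inner product and an order of projections depending on the point.

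We prove three statements. In the first two, $A$ is any operator of infinite rank, the metric on $H_2$ is fixed, and the stepsizes are those of Algorithm 3.1.

1. For every norm-compact family $\chi$, there is a uniquely solvable SFP on which no selection $D_n\in\chi$ gives strong convergence to the solution from any point of $C\setminus\Gamma$. The selection may use full knowledge of the problem and may change at every step.
2. On the same SFP, no fixed preconditioner succeeds either, even one chosen after the problem and the starting point are known.
3. For every solvable SFP with $H_1$ separable, a suitable pair $\{I,D\}$ succeeds from every point of $C$, with a switching sequence that depends on the point.

Moving an orbit through successive coordinate planes is Hundal's idea. Our construction uses a two-sided chain of cones and scale-dependent exponents, which make the sublevel sets of the residual almost conical at every scale. Arbitrary switching destroys Fejér monotonicity, so we estimate step lengths instead, in the manner of Łojasiewicz-type arguments (see [16]).

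Section 2 constructs the problem. Section 3 proves the lower bound and the result on pairs. Section 4 records the scope of the results.

## 2 Preliminaries

A *metric*, or *preconditioner*, is a bounded self-adjoint operator $G$ with $G\ge\mu I$ for some $\mu>0$. We write $\|x\|_G^2=\langle Gx,x\rangle$ and denote by $P_C^G$ the projection onto $C$ in this norm. Thus $y=P_C^Gx$ is the point of $C$ with $\langle G(x-y),v-y\rangle\le0$ for all $v\in C$. The residual is

$$r(x)=\operatorname{dist}(Ax,Q).$$

The next result is the usual CQ theorem, applied with the inner product $\langle G\cdot,\cdot\rangle$.

**Proposition 2.1** [7, 8] *Let $\Gamma\ne\emptyset$, let $G$ be a metric, and let $0<\gamma\|AG^{-1/2}\|^2<2$. Then*

$$T_G=P_C^G\big[I-\gamma G^{-1}A^*(I-P_Q)A\big]$$

*is nonexpansive in $\|\cdot\|_G$, its fixed point set is $\Gamma$, and every orbit $\{T_G^nx\}$ converges weakly to a point of $\Gamma$.*

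If $z$ is this weak limit, expanding $\|T_G^nx-z'\|_G^2$ around $z$ gives

$$\lim_{n\to\infty}\|T_G^nx-z\|_G\le\|x-z'\|_G,\quad\forall z'\in\Gamma. \tag{2.1}$$

For the rest of this section, $A$ has infinite rank and $\chi$ is a nonempty norm-compact set of metrics on $H_1$. Then $\chi^{-1}=\{D^{-1}\mid D\in\chi\}$ is compact too. We first choose coordinates in which its members are asymptotically scalar. The argument is familiar from the theory of the essential numerical range [17].

**Proposition 2.2** *There are an orthonormal system $\{e_*\}\cup\{e_j\}_{j\in\mathbb Z}$ and a function $\omega$ on $\chi^{-1}$, with $\inf\omega>0$, such that:*

(i) *the vectors $Ae_*$ and $Ae_j$ $(j\in\mathbb Z)$ are nonzero and pairwise orthogonal;*

(ii) *with $X=\overline{\operatorname{span}}\{e_j\}_{j\in\mathbb Z}$, we have $\|P_X(G-\omega(G)I)e_j\|\le2^{-|j|}$ for all $G\in\chi^{-1}$ and $j\in\mathbb Z$.*

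*Proof* Take an orthonormal sequence $\{v_l\}$ in $(\ker A)^\perp$. By the Arzelà–Ascoli theorem, we may assume that $\langle Gv_l,v_l\rangle$ converges uniformly on $\chi^{-1}$ to a function $\omega(G)$. Since $\chi$ is bounded, $\inf\omega>0$.

We choose orthonormal vectors $\xi_1,\xi_2,\ldots$ in $(\ker A)^\perp$, with pairwise orthogonal images under $A$, such that

$$|\langle(G-\omega(G)I)\xi_i,\xi_k\rangle|\le4^{-\max\{i,k\}},\quad\forall G\in\chi^{-1}.$$

Given $\xi_i$ for $i<k$, let $F=\operatorname{span}\{\xi_i,A^*A\xi_i\mid i<k\}$. For large $l$, let $v_l'$ be the normalization of $v_l-P_Fv_l$. Then $\|v_l'-v_l\|\to0$, so $\langle Gv_l',v_l'\rangle\to\omega(G)$ uniformly. Also $\langle G\xi_i,v_l'\rangle\to0$ uniformly, because $\chi^{-1}\xi_i$ is compact. Hence $\xi_k=v_l'$ works for large $l$.

Summing the displayed bounds over $i$ gives at most $(k+\frac13)4^{-k}\le2^{-k}$. It remains to rename $\xi_1,\xi_2,\ldots$ as $e_*,e_0,e_1,e_{-1},e_2,e_{-2},\ldots$. □

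Write $[x]_j=\langle x,e_j\rangle$, $\sigma_j=\|Ae_j\|$ and $\sigma_*=\|Ae_*\|$. For $s\in\mathbb R$ and $k=\lfloor s\rfloor$, let $K_s$ consist of the $x\in X$ such that $[x]_j=0$ for $j<k$ and

$$([x]_k,[x]_{k+1})\in\big\{R(\sin\phi,\cos\phi)\mid R\ge0,\ 0\le\phi\le\pi(k+1-s)\big\}.$$

As $s$ increases from $k$ to $k+1$, this sector closes from a half-plane to the ray $[x]_k=0$, $[x]_{k+1}\ge0$, which describes $K_{k+1}$. So the $K_s$ form a decreasing family of closed convex cones. For $s\le s'$, successive plane rotations of total angle at most $\pi(s'-s)$ carry any given point of $K_s$ into $K_{s'}$. Hence $d_s(x)=\operatorname{dist}(x,K_s)$ satisfies

$$\Big(\sum_{j<\lfloor s\rfloor}[x]_j^2\Big)^{1/2}\le d_s(x)\le d_{s'}(x)\le d_s(x)+\pi(s'-s)\|x\|,\quad x\in X,\ s\le s'. \tag{2.2}$$

On $X$, the function $d_s$ is convex and $1$-Lipschitz, and it depends only on the coordinates with $j\le s+1$.

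Choose a continuous nondecreasing function $b\ge1$ on $[0,\infty)$ with $b(t)\ge\sum_{|j|\le t+2}\sigma_j^{-1}$. Put

$$\beta(s)=\sinh\Big(\int_0^sb(|t|)\,dt\Big),\qquad\theta(s)=\frac12-\frac{\arctan s}{2\pi}\in\Big(\frac14,\frac34\Big).$$

The function $\beta$ is odd, continuously differentiable, and convex on $[0,\infty)$. It satisfies

$$\beta'\ge\max\{1,|\beta|\},\qquad|\beta(s)|\ge\sinh|s|,\qquad\beta(s)\ge\sum_{|j|\le s+1}\sigma_j^{-1}\quad(s\ge1). \tag{2.3}$$

For $\ell>0$, let $m(\ell)=\beta^{-1}(\ell/4)$. Then $m$ is positive, increasing and concave, and $m'(\ell)\le1/\ell$.

Our problem is given by

$$\begin{aligned}
C&=\{x\in X\mid d_s(x)\le e^{\beta(s)}\ \ \forall s\in\mathbb R\},\\
E&=\{u+te_*\mid u\in C,\ t\ge0,\ d_s(u)\le(2t)^{\theta(s)}e^{(1-\theta(s))\beta(s)}\ \ \forall s\in\mathbb R\},\\
Q&=\overline{A(E)}.
\end{aligned} \tag{2.4}$$

Since $t\mapsto t^{\theta(s)}$ is concave, $E$ is convex. Thus $C$ and $Q$ are closed and convex, and both contain $0$. Every finitely supported vector of $X$ lies in some $K_s$, so $C$ contains a positive multiple of it.

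The key property is that a point with small residual can be doubled, after a relatively small correction, with a smaller residual.

**Proposition 2.3** *For problem (2.4), $\Gamma=\{0\}$ and $r(x)\le\frac12\|A\|\|x\|$ on $C$. For every $\eta>0$ there are constants $\ell_0$ and $c$ such that the following hold whenever $\ell\ge\ell_0$, $x\in C\setminus\{0\}$ and $r(x)\le e^{-\ell}$.*

(i) *There is $w$ with $\|x-w\|\le\ell^{-3/4}\|x\|$ such that*

$$2w\in C,\qquad r(2w)\le\eta e^{-\ell}. \tag{2.5}$$

(ii) *If also $\|x\|\ge e^{-\sqrt\ell}$, then $d_{m(\ell)}(x)\le\|x\|/\ell$, and (2.5) holds for some $w$ with*

$$\|x-w\|\le c\big(m'(\ell)+\ell^{-2}\big)\|x\|.$$

*Proof* For $x\in C$ we have $d_s(x)\le\min\{\|x\|,e^{\beta(s)}\}$. Hence $x+\frac12\|x\|e_*\in E$, which gives the bound on $r(x)$.

Below, $\ell$ is sufficiently large, with a threshold independent of $x$. Put $a=\beta^{-1}(\ell)$, so that $1\le a\le\operatorname{arsinh}\ell$, and define

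$$\psi(s)=\min\big\{\beta(s),\,-\theta(s)\ell+(1-\theta(s))\beta(s)\big\}.$$

For $s<-a$ we have $\psi=\beta$ and $\psi'\ge\ell$. For $s>-a$,

$$\psi'(s)=(1-\theta(s))\beta'(s)+\frac{\ell+\beta(s)}{2\pi(1+s^2)}, \tag{2.6}$$

and both terms are nonnegative. If $|\beta(s)|\ge\ell/2$, the first is at least $\ell/8$. Otherwise the second is at least $\ell/(4\pi(1+a^2))$. Thus $\psi$ is an increasing bijection of $\mathbb R$ with slope at least $\ell^{4/5}$.

We claim that $x\in C$ and $r(x)\le e^{-\ell}$ imply

$$d_s(x)\le c_0e^{\psi(s)}+2\ell\min\{e^{-\ell},e^{\psi(s)}\},\quad\forall s\in\mathbb R, \tag{2.7}$$

where $c_0=8+\max\{1,4/\sigma_*\}$. For $s\le-a$ this follows from $x\in C$.

Let $s>-a$ and put $v=\ell+\beta(s)>0$, so that $\psi(s)\ge-\ell+v/4$. Choose $u+te_*\in E$ with $\|A(x-u-te_*)\|\le2e^{-\ell}$. Proposition 2.2(i) gives

$$t\le2e^{-\ell}/\sigma_*,\qquad|[x-u]_j|\le2e^{-\ell}/\sigma_j .$$

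In particular, $d_s(u)\le\max\{1,4/\sigma_*\}e^{\psi(s)}$. By (2.2), the part of $x-u$ with indices $j<\lfloor-a\rfloor$ has norm at most $d_{-a}(x)+d_{-a}(u)\le2e^{-\ell}$. By (2.3), the part with $\lfloor-a\rfloor\le j\le s+1$ has norm at most $2e^{-\ell}\max\{\ell,\beta(s)\}\le2e^{-\ell}(\ell+v)$. Therefore

$$d_s(x)\le d_s(u)+2e^{-\ell}(1+v)+2\ell e^{-\ell}.$$

Since $1+v\le4e^{v/4}$, this proves (2.7).

If $x\in\Gamma$, let $\ell\to\infty$ in (2.7) with $s$ fixed. We obtain $d_s(x)=0$ for every $s$, so $x=0$. Thus $\Gamma=\{0\}$.

We now construct $w$. Let $\lambda=\min\{1,\eta/\|A\|\}$. Given $\Lambda>0$ and $\nu\ge1$, define $s_0<s_1$ by

$$e^{\psi(s_0)}=\frac{\|x\|}{\nu\Lambda},\qquad e^{\psi(s_1)}=\frac{2\pi\|x\|}{\lambda\Lambda}.$$

Suppose that $\psi$ has slope at least $\Lambda$ on $[s_0,\infty)$, and take $w=P_{K_{s_1}}x$. Then $\|w\|\le\|x\|$, and $d_s(2w)=0$ for $s\le s_1$. For $s>s_1$, (2.2) gives

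$$d_s(2w)\le2\pi(s-s_1)\|x\|\le\frac{2\pi\|x\|}{\Lambda}e^{\Lambda(s-s_1)}\le\lambda e^{\psi(s)}.$$

As $\lambda\le\lambda^{\theta(s)}\le1$, it follows that $2w\in C$ and $2w+\frac12\lambda e^{-\ell}e_*\in E$. So (2.5) holds. Again by (2.2),

$$\|x-w\|\le d_{s_0}(x)+\frac{\pi\|x\|}{\Lambda}\log\frac{2\pi\nu}{\lambda}. \tag{2.8}$$

For (i), take $\Lambda=\ell^{4/5}$ and $\nu=\ell$. By (2.7), $d_{s_0}(x)\le3\|x\|/\Lambda$, so the right side of (2.8) is at most $\ell^{-3/4}\|x\|$.

For (ii), write $m=m(\ell)$. We have $\psi(m)=\frac14\ell-\frac54\theta(m)\ell\le-\ell/16$, so

$$d_m(x)\le(c_0+2\ell)e^{-\ell/16}\le\|x\|/\ell .$$

Take $\Lambda=(16m'(\ell)+\ell^{-2})^{-1}$ and $\nu=1$. By (2.6) and the convexity of $\beta$, on $[m,\infty)$ we have

$$\psi'\ge\frac{\beta'(m)}4=\frac1{16m'(\ell)}\ge\Lambda .$$

Moreover,

$$e^{\psi(s_0)}\ge\ell^{-2}e^{-\sqrt\ell}\ge e^{-\ell/16}\ge2\ell e^{-\ell}.$$

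Hence $s_0\ge m$, so (2.8) applies, and (2.7) gives $d_{s_0}(x)\le(c_0+1)\|x\|/\Lambda$. This proves (ii). □

## 3 Main results

### 3.1 A lower bound for fixed and variable preconditioners

Let $\tilde D$ be a fixed metric on $H_2$. The function

$$f(x)=\tfrac12\|(I-P_Q^{\tilde D})Ax\|_{\tilde D}^2$$

is convex, and $\nabla f(x)=A^*\tilde D(I-P_Q^{\tilde D})Ax$.

**Algorithm 3.1** Choose $x_0\in C$, metrics $D_n$ and stepsizes $\gamma_n>0$. With $G_n=D_n^{-1}$, set

$$x_{n+1}=P_C^{G_n}\big[x_n-\gamma_nD_n\nabla f(x_n)\big],\quad n\ge0. \tag{3.1}$$

Writing $L_n=\|\tilde D^{1/2}AD_n^{1/2}\|^2$, we require one of the following:

(S1) $\gamma_nL_n\le1$ for all $n$;

(S2) $\tilde D=I$ and $\sup_n\gamma_n\|A\|^2\|D_n\|<2$.

For $\tilde D=I$, the choice made in the experiments of [5], this is (1.2). For constant data, (S2) is the whole stepsize range of [5, Algorithm 3.1]. For $\tilde D\ne I$, our iteration has an extra factor $\tilde D$, which makes it a projected gradient step for $f$ in the metric $G_n$.

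**Theorem 3.1** *Let $A$ have infinite rank, let $\chi$ be a nonempty norm-compact set of metrics on $H_1$, and let $C,Q$ be given by (2.4), so that $\Gamma=\{0\}$. Let $\{x_n\}$ be generated by Algorithm 3.1 from any $x_0\in C\setminus\{0\}$. Suppose that either*

(a) *$D_n\ge\mu I$ for some $\mu>0$ and all $n$, and $\sum_n\|D_{n+1}-D_n\|<\infty$; or*

(b) *$D_n\in\chi$ for all $n$.*

*Then $\inf_n\|x_n\|>0$.*

*Proof* In both cases $\{D_n\}$, $\{G_n\}$ and $\{\gamma_n\}$ are bounded, and $\gamma_nL_n\le\rho$ for some $\rho<2$. The letter $M$ denotes constants independent of $n$.

*Step 1. No iterate is zero.* Suppose that $x=x_n\ne0$ and $x_{n+1}=0$. Put $y=(I-P_Q^{\tilde D})Ax$. The projection inequality, tested at $x\in C$, gives

$$\|x\|_{G_n}^2\le\gamma_n\langle\nabla f(x),x\rangle\le\gamma_n\|y\|_{\tilde D}\|Ax\|_{\tilde D}. \tag{3.2}$$

Under (S2), Proposition 2.3 bounds the right side by

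$$\tfrac12\gamma_n\|A\|^2\|x\|^2<\|x\|^2/\|D_n\|\le\|x\|_{G_n}^2,$$

a contradiction.

Under (S1), apply Proposition 2.3(i) to $tx$ for small $t>0$, with $\eta=1$ and $e^{-\ell}=r(tx)$. By convexity $r(w)\le\frac12r(tx)$, so $r(tx)\le2\|A\|\ell^{-3/4}t\|x\|=o(t)$. Thus $Ax$ lies in the closed cone generated by $Q$.

If $P_Q^{\tilde D}Ax$ were zero, then $\langle\tilde DAx,\cdot\rangle$ would be nonpositive on this cone. This would give $Ax=0$ and $x\in\Gamma$, which is false. Hence $\|y\|_{\tilde D}<\|Ax\|_{\tilde D}$. The right side of (3.2) is then less than $\gamma_nL_n\|x\|_{G_n}^2$, again a contradiction.

*Step 2. Estimates for one step.* By Step 1, $f(x_n)>0$. Set

$$p_n=x_n-x_{n+1},\qquad\delta_n=1-f(x_{n+1})/f(x_n).$$

We have $f(x_{n+1})\le f(x_n)-\langle\nabla f(x_n),p_n\rangle+\frac12\|Ap_n\|_{\tilde D}^2$. Together with convexity and the projection inequality, this yields

$$\gamma_n\big(f(x_{n+1})-f(v)\big)+\Big(1-\frac\rho2\Big)\|p_n\|_{G_n}^2\le\langle G_np_n,x_n-v\rangle,\quad\forall v\in C. \tag{3.3}$$

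Taking $v=x_n$ shows that $0\le\delta_n<1$ and

$$\|p_n\|^2\le M\gamma_n\delta_nf(x_n). \tag{3.4}$$

Suppose that $2w\in C$ and $f(2w)\le\frac14f(x_n)$, and let $\Delta=\|x_n-w\|$. We claim that

$$\|p_n\|\le M\delta_n\Delta,\qquad\langle G_np_n,x_n\rangle\le M\delta_n\Delta^2. \tag{3.5}$$

By convexity, $w\in C$ and $f(w)\le\frac14f(x_n)$. Since $\sqrt f$ is Lipschitz, it follows that $f(x_n)\le M\Delta^2$. If $\delta_n>\frac12$, the first estimate now follows from (3.4). If $\delta_n\le\frac12$, then (3.3) with $v=w$ gives $\gamma_nf(x_n)\le M\|p_n\|\Delta$, and we insert this in (3.4).

For the second estimate, take $v=2w$ in (3.3). Since $f(2w)-f(x_{n+1})\le\delta_nf(x_n)$, we get

$$\langle G_np_n,x_n\rangle\le2\langle G_np_n,x_n-w\rangle+\gamma_n\delta_nf(x_n)\le M\delta_n\Delta^2 .$$

*Step 3. Summation over residual levels.* Choose $\tilde\mu>0$ with $\tilde D\ge\tilde\mu I$, and define $\ell_n$ by $f(x_n)=\frac12\tilde\mu e^{-2\ell_n}$. Then $\{\ell_n\}$ is nondecreasing and $r(x_n)\le e^{-\ell_n}$. If $\{\ell_n\}$ is bounded, the conclusion follows from $f(x_n)\le M\|x_n\|^2$. So assume that $\ell_n\to\infty$, and consider only $n\ge n_0$, with $n_0$ large.

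We have $\delta_n\le\min\{1,2(\ell_{n+1}-\ell_n)\}$. For each integer $j$, the $\delta_n$ with $\ell_n\in[j,j+1)$ therefore sum to at most $3$: the last is at most $1$, and the bounds for the others telescope. Hence, for every nonincreasing $h\ge0$ on $[1,\infty)$,

$$\sum_{i=n_0}^n\delta_ih(\ell_i)\le3\sum_{1\le j\le\ell_n}h(j). \tag{3.6}$$

Use Proposition 2.3 with $\ell=\ell_n$ and $\eta=\frac12(\tilde\mu/\|\tilde D\|)^{1/2}$. Then (2.5) implies $f(2w)\le\frac14f(x_n)$. Part (i) and (3.5) give

$$\|p_n\|\le M\delta_n\ell_n^{-3/4}\|x_n\|,\qquad\langle G_np_n,x_n\rangle\le M\delta_n\ell_n^{-3/2}\|x_n\|^2. \tag{3.7}$$

*Step 4. Case (a).* We have $\|x_{n+1}\|_{G_n}^2\ge\|x_n\|_{G_n}^2-2\langle G_np_n,x_n\rangle$ and $\|G_{n+1}-G_n\|\le M\|D_{n+1}-D_n\|$. So for large $n$,

$$\|x_{n+1}\|_{G_{n+1}}^2\ge\big(1-M\|D_{n+1}-D_n\|\big)\big(1-M\delta_n\ell_n^{-3/2}\big)\|x_n\|_{G_n}^2 .$$

Both subtracted sequences are summable, the second by (3.6). A tail of the product therefore has a positive limit. Together with Step 1, this proves the assertion.

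*Step 5. Case (b).* The first estimate in (3.7) and (3.6) give

$$\log\|x_n\|\ge\log\|x_{n_0}\|-M\ell_n^{1/4}.$$

Hence $\|x_n\|\ge e^{-\sqrt{\ell_n}}$ for large $n$, and Proposition 2.3(ii) applies. By (3.5), it improves the bound on the step to

$$\|p_n\|\le M\delta_n\big(m'(\ell_n)+\ell_n^{-2}\big)\|x_n\|. \tag{3.8}$$

By (2.2), it also shows that the part of $x_n$ with indices $j<\lfloor m(\ell_n)\rfloor$ has norm at most $\|x_n\|/\ell_n$. Proposition 2.2(ii) then yields

$$\|P_X(G_n-\omega(G_n)I)x_n\|\le\sum_j2^{-|j|}|[x_n]_j|\le M\big(\ell_n^{-1}+2^{-m(\ell_n)}\big)\|x_n\|. \tag{3.9}$$

Since $p_n\in X$,

$$\omega(G_n)\langle p_n,x_n\rangle=\langle G_np_n,x_n\rangle-\langle p_n,P_X(G_n-\omega(G_n)I)x_n\rangle .$$

Combining (3.7)–(3.9) with $m'(\ell)\le1/\ell$ and $\inf\omega>0$, we obtain

$$\langle p_n,x_n\rangle\le M\delta_nh(\ell_n)\|x_n\|^2,\qquad h(\ell)=\ell^{-3/2}+m'(\ell)2^{-m(\ell)}.$$

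The function $h$ is nonincreasing and integrable on $[1,\infty)$, so $\sum_n\delta_nh(\ell_n)<\infty$ by (3.6). Finally,

$$\|x_{n+1}\|^2\ge\big(1-M\delta_nh(\ell_n)\big)\|x_n\|^2,$$

and we conclude as in Step 4. □

Case (a) contains every fixed preconditioner. Case (b) contains every rule for switching within $\chi$, including the safeguarded rule of [5, Remark 3.1]. The theorem also limits the speed of the method.

**Corollary 3.1** *Under the assumptions of Theorem 3.1,*

$$\sum_{n\ge1}\frac{r(x_n)}{\sqrt n}=\infty .$$

*In particular, $r(x_n)$ is not $O(n^{-1/2}(\log n)^{-1-\varepsilon})$ for any $\varepsilon>0$.*

*Proof* By (3.4), $\|p_n\|^2\le M(f(x_n)-f(x_{n+1}))$. The Cauchy–Schwarz inequality gives

$$\sum_{2^k\le n<2^{k+1}}\|p_n\|\le M2^{k/2}\sqrt{f(x_{2^k})}.$$

The sequence $\sqrt{f(x_n)}$ is nonincreasing and comparable to $r(x_n)$. If the series converged, Cauchy condensation would give $\sum\|p_n\|<\infty$, and also $r(x_n)\to0$. Then $x_n\to0$, contrary to Theorem 3.1. □

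For comparison, take $D_n=I$, $\tilde D=I$ and $\gamma_n=\|A\|^{-2}$. Summing (3.3) with $v=0$ and $\rho=1$ gives $r(x_n)\le\|A\|\|x_0\|/\sqrt n$. So on problem (2.4), none of the choices in Theorem 3.1 improves the exponent $1/2$ of the plain CQ algorithm, from any nonzero starting point in $C$.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $g:H_1\to H_1$ be continuous and let $g(u_n)=x_n$. Then no subsequence of $\{u_n\}$ converges strongly to a solution of the GSFP. For a suitable bi-Lipschitz bijection $g$ of $H_1$, no subsequence converges even weakly to a solution.*

*Proof* The first assertion follows from the continuity of $g$. For the second, define $g^{-1}(x)=x+\frac12\|x\|e_*$, which is the identity plus a contraction. The only solution is $0$, whereas $\langle u_n,e_*\rangle=\frac12\|x_n\|$ is bounded away from zero. □

**Corollary 3.3** *Every infinite-dimensional real Hilbert space contains closed convex sets $C\ne\{0\}$ and $Q$ with $C\cap Q=\{0\}$ and the following property. For every equivalent inner product and every $x_0\in C\setminus\{0\}$, the alternating projections converge weakly but not strongly.*

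*Proof* Take $A=I$ and $\chi=\{I\}$ in (2.4). For the inner product $\langle G\cdot,\cdot\rangle$, choose $\tilde D=G$, $D_n=G^{-1}$ and $\gamma_n=1$. Then (3.1) reads $x_{n+1}=P_C^GP_Q^Gx_n$, and (S1) and (a) hold. Weak convergence follows from Proposition 2.1, with both spaces given the new inner product. □

**Remark 3.1** Some condition on the rank is necessary. Suppose that $\operatorname{ran}A^*=\mathbb Ra$, as for a hyperplane constraint. Take $x_0\in C\setminus\Gamma$ and $z\in\Gamma$. After changing the sign of $a$ if necessary, $\langle a,x_0-z\rangle>0$, so some metric $D$ satisfies $Da=x_0-z$. With this $D$ and a constant stepsize satisfying (S1), the iteration is one-dimensional gradient descent on the segment $[z,x_0]$. It converges strongly to a solution.

### 3.2 An algorithm with two preconditioners

We now choose the family after the problem. Let $A\ne0$, and let $C$ and $Q$ be arbitrary closed convex sets with $\Gamma\ne\emptyset$.

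**Algorithm 3.2** Fix $\kappa>1$, a stepsize $0<\gamma<2/(\kappa\|A\|^2)$, and a metric $D$ with $I\le D\le\kappa I$. From $x_0\in C$, run (3.1) with $\tilde D=I$, $\gamma_n=\gamma$ and $D_n\in\{I,D\}$.

**Theorem 3.2** *Let $H_1$ be separable and $\Gamma\ne\emptyset$, and fix $\kappa$ and $\gamma$ as above. There is a metric $D$ with $I\le D\le\kappa I$ such that, for every $x_0\in C$, some choice of $D_n\in\{I,D\}$ makes Algorithm 3.2 converge strongly to a point of $\Gamma$.*

*Proof* Let $\mathcal G=\{G=G^*\mid\kappa^{-1}I\le G\le I\}$, with the strong operator topology. This space is completely metrizable, since $H_1$ is separable. For $G\in\mathcal G$, the map $T_G$ of Proposition 2.1 is $\sqrt\kappa$-Lipschitz, and so are all its powers. Adding the projection inequalities for $T_Gx$ and $T_{G'}x$ gives

$$\|T_{G'}x-T_Gx\|\le\kappa\|(G-G')(T_Gx-x)\|.$$

Hence $G\mapsto T_G^kx$ is continuous for each $k$ and $x$.

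Put $q=\kappa^{-1/4}$ and $d_\Gamma=\operatorname{dist}(\cdot,\Gamma)$. For $x\in C\setminus\Gamma$, the set

$$U_x=\{G\in\mathcal G\mid d_\Gamma(T_G^kT_I^ix)<q\,d_\Gamma(x)\text{ for some }i,k\ge1\}$$

is therefore open. We show that it is dense.

Given $G_0\in\mathcal G$ and finitely many vectors $v_l$, let $F$ be the span of the $v_l$ and the $G_0v_l$. Let $y_i=T_I^ix$, with weak limit $z\in\Gamma$. By (2.1), $\lim\|y_i-z\|\le d_\Gamma(x)$. Let $R_i$ be the orthogonal projection onto the span of $(I-P_F)(y_i-z)$, and set

$$G^{(i)}=P_FG_0P_F+(I-P_F)-(1-\kappa^{-1})R_i .$$

Then $G^{(i)}\in\mathcal G$ and $G^{(i)}v_l=G_0v_l$ for each $l$. Since $P_F(y_i-z)\to0$, for large $i$ we have

$$\|y_i-z\|_{G^{(i)}}^2\le\|P_F(y_i-z)\|^2+\kappa^{-1}\|y_i-z\|^2<q^2d_\Gamma(x)^2 .$$

Fix such an $i$, write $G=G^{(i)}$, and let $z'\in\Gamma$ be the weak limit of $T_G^ky_i$. Because $I-G$ has finite rank, (2.1) gives

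$$\lim_{k\to\infty}\|T_G^ky_i-z'\|=\lim_{k\to\infty}\|T_G^ky_i-z'\|_G\le\|y_i-z\|_G<q\,d_\Gamma(x).$$

Thus $G\in U_x$, which proves density.

By Baire's theorem, some $G$ belongs to $U_{x'}$ for every $x'$ in a countable dense subset of $C\setminus\Gamma$. Put $D=G^{-1}$. Given any $x\in C\setminus\Gamma$, take such an $x'$ sufficiently close to $x$, together with its integers $i,k$. Then

$$d_\Gamma(T_G^kT_I^ix)\le\sqrt\kappa\,\|x-x'\|+q\,d_\Gamma(x')\le\tfrac12(1+q)\,d_\Gamma(x).$$

Call these $i+k$ iterations a round. By nonexpansiveness, every iterate of the round is within $\sqrt\kappa\,d_\Gamma(x)$ of $P_\Gamma x$, and hence within $(1+\sqrt\kappa)d_\Gamma(x)$ of $x$.

Starting from $x_0$, perform rounds successively. If a point of $\Gamma$ is reached, the sequence is constant from then on. Otherwise $d_\Gamma$ decreases geometrically from round to round. The diameters of the rounds are then summable, so $\{x_n\}$ is a Cauchy sequence with limit in $\Gamma$. □

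**Corollary 3.4** *Let $H_1$ be separable and let $A$ have infinite rank. For problem (2.4), with $\gamma$ and $D$ as in Theorem 3.2, each of the preconditioners $I$ and $D$ alone fails to give strong convergence from every point of $C\setminus\{0\}$. Suitable switching between them gives strong convergence from each such point.*

*Proof* Combine Proposition 2.1, Theorem 3.1(a) and Theorem 3.2. □

**Remark 3.2** The density argument with $F=\{0\}$ produces a round that reduces $d_\Gamma$ by the factor $\kappa^{-1/4}$, with $D-I$ of rank at most one. Use it in round $j$ with $\kappa_j=1+(\kappa-1)/\sqrt j$ in place of $\kappa$. The distances at the ends of the rounds are still summable, so the iterates converge strongly while $\|D_n-I\|\to0$. Hence, in Theorem 3.1, summable variation cannot be weakened to norm convergence. Nor can compactness of $\chi$ be weakened to uniform spectral bounds.

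## 4 Concluding remarks

For an operator of infinite rank, neither one freely chosen preconditioner nor arbitrary switching in a prescribed compact family guarantees strong convergence of Algorithm 3.1. On problem (2.4), these choices also fail to improve the residual exponent $1/2$. In a separable space, two preconditioners adapted to the problem suffice for strong convergence, and by Theorem 3.1(a) this number cannot be reduced.

The lower bound concerns exact projections and a fixed metric on $H_2$. It does not treat half-space relaxations, and it covers self-tuned preconditioners such as those of [5, Section 3.3] only when they satisfy (a) or (b). Theorem 3.2 is an existence result and gives no practical rule for finding $D$ or the switching times. We do not know whether a problem with the property in Theorem 3.1(a) exists for operators of finite rank at least two.
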